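# Projection-based Controllers with Optimal Convergence Rates for Nonresonant Lossless Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection-based controller (PBC) with a positive sector stabilizes every detectable passive plant, almost regardless of its unprojected dynamics. We ask how much speed of convergence this freedom can provide. We consider single-input single-output passive plants whose linearization is minimal and consists of undamped oscillatory modes with rationally independent frequencies. The sector gains lie between $0$ and $k$.

We show that the supremal local exponential rate of a PBC equals the decay rate of the fastest single trajectory that these gains permit. It is approached by time-invariant Lipschitz controllers. For large $k$ it is exactly the rate of the *fastest* pole of the loop with static gain $k$, and for small $k$ it is so up to $O(k^3)$.

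Unprojected dynamics that vanish and are differentiable at the origin, including linear dynamics of any order, behave in the opposite way. For small $k$ their best rate is that of the *slowest* pole, up to $O(k^3)$. For a two-mass system their rate is at most $0.01$ for every $k$, whereas Lipschitz dynamics exceed $9.8$ with $k=10$.

## 1 Introduction

Projection-based controllers (PBCs) correct their own dynamics so that their input and output stay in a sector. The best-known example is the hybrid integrator-gain system [2], which can avoid overshoot that linear control cannot [4]. Chu, van den Eijnden and Heemels [1] proved that a sector matched to the dissipativity of a detectable plant gives global asymptotic stability, provided the controller states that are not projected are input-to-state stable (ISS). They propose to use the remaining freedom for performance, and they compare linear and polynomial unprojected dynamics with a static gain in simulations. How much can be gained in this way, and does the type of dynamics matter?

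Time-varying gains are known to improve decay rates. Ghisi, Gobbino and Haraux [5] obtain arbitrarily fast decay with a pulsating damping coefficient that acts on all velocities. Parametric excitation can pass damping from one mode to another [6]. For bilinear and switched systems, optimal exponents are studied in [7], [8] and approached by discontinuous or sampled state feedback in [9], [10]. A PBC in the sense of [1] has fewer means. It has one input and one measurement, continuous unprojected dynamics and no timer. Moreover, its rate must hold for all small initial values of its own state.

The contribution of this paper is to determine the best rate in this setting, for passive plants with linearization

$$G(s)=\sum_{i=1}^N\frac{r_is}{s^2+\omega_i^2},\qquad r_i>0,\quad \omega_i>0,\tag{1}$$

where the $\omega_i$ are rationally independent. For a small gain bound $k$, the answer is

$$\tfrac12k\min_i r_i+O(k^3)\quad\text{for linear dynamics},\qquad \tfrac12k\max_i r_i+O(k^3)\quad\text{for Lipschitz dynamics}.$$

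The first value also holds for smooth dynamics that vanish at the origin. The second comes from an exact characterization valid for every $k$. Its construction uses the dissipation enforced by the projection as a clock.

The upper bound for linear and smooth dynamics comes from a limitation that needs neither passivity nor (1). If a complex pole passes an isolation test, then the first-order approximation of the closed loop has a Floquet solution with a nearby exponent, whatever the order of the controller. The degree argument is related to the justification of describing functions in [11]. A gap between homogeneous and general feedback was found for certain nonlinear plants in [12]. We are not aware of earlier results on the optimal rate of PBCs.

Section 2 formulates the problem and Section 3 constructs the controller. Section 4 contains the main results, Section 5 two examples, and Section 6 the conclusions.

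## 2 System description and problem formulation

### 2.1 System configuration and plant model

The plant is

$$\dot x=f_p(x,u),\qquad y=Cx,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R.$$

Throughout, $f_p$ is continuous, $f_p(x,u)=Ax+Bu+o(\|x\|+|u|)$, and $(A,B,C)$ is minimal. We write $G(s)=C(sI-A)^{-1}B=n_G(s)/d_G(s)$ with $d_G(s)=\det(sI-A)$, and $A_\kappa=A-\kappa BC$.

**Assumption 1.** The plant is passive and detectable. That is, $\nabla V_p(x)f_p(x,u)\le uy$ for a $C^1$ function $V_p$ bounded between two $\mathcal K_\infty$-functions of $\|x\|$. Solutions with $u=0$ exist for all $t\ge0$, and those with $y\equiv0$ tend to zero.

**Assumption 2.** $G$ has the form (1), with $\omega_1,\dots,\omega_N$ linearly independent over $\mathbb Q$.

Under Assumption 2 we put $r=\sum r_i$ and use coordinates in which

$$A=\bigoplus_i\begin{pmatrix}0&-\omega_i\\ \omega_i&0\end{pmatrix},\qquad B^\top=C=(\sqrt{r_1},0,\dots,\sqrt{r_N},0).$$

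### 2.2 Projection-based control

The unprojected controller is $\dot z=f_c(z,y)$, $u=-z_1$, where $z=(z_1,z_2)\in\mathbb R\times\mathbb R^{m-1}$ and $f_c=(f_1,f_2)$ is continuous. Given $k_1<k_2$, let $J(y)$ be the closed interval between $k_1y$ and $k_2y$. The state $\xi=(x,z)$ is confined to $\mathcal S=\{\xi: z_1\in J(Cx)\}$.

The projection of [1], [3] replaces the closed-loop vector field by the nearest vector that is tangent to $\mathcal S$ and has the same plant component. Only $\dot z_1$ is changed, and the change points into $J(y)$. Thus solutions satisfy, almost everywhere,

$$\begin{gathered}\dot x=f_p(x,-z_1),\qquad \dot z_1=f_1(z,y)+\eta,\qquad \dot z_2=f_2(z,y),\\ z_1\in J(y),\qquad \eta\,(\zeta-z_1)\ge0\quad\text{for all }\zeta\in J(y).\end{gathered}\tag{2}$$

Carathéodory solutions exist locally from every point of $\mathcal S$ [3].

We call a PBC *admissible* if $0<k_1<k_2$ and $\dot z_2=f_2(z,y)$ is ISS with respect to $(z_1,y)$. Under Assumption 1, every admissible PBC gives global asymptotic stability [1, Theorem 1].

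**Definition 2.1.** A PBC is *homogeneous to first order* if $f_c=f_c^0+o(\|z\|+|y|)$, where $f_c^0$ is globally Lipschitz and $f_c^0(cz,cy)=cf_c^0(z,y)$ for all real $c$.

This covers every $f_c$ that vanishes and is differentiable at the origin, and hence all controllers in the examples of [1].

### 2.3 Problem formulation

**Definition 2.2.** A PBC *has rate* $\alpha>0$ if, for some $c,\varrho>0$, all solutions with $\|\xi(0)\|\le\varrho$ satisfy $\|\xi(t)\|\le ce^{-\alpha t}\|\xi(0)\|$ for all $t\ge0$.

Let $\alpha_{\rm all}(k)$ be the supremum of the rates of admissible PBCs with $k_2\le k$. Let $\alpha_{\rm hom}(k)$ be the same supremum over those that are homogeneous to first order. The problem is to determine these numbers.

The sector condition means that $u=-\kappa(t)y$ for a measurable $\kappa(t)\in[k_1,k_2]$. We therefore compare the closed loop with

$$\dot x=A_{\kappa(t)}x.\tag{3}$$

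Let $\rho(T)$ be the infimum of $\|x(T)\|$ over all solutions of (3) with $\|x(0)\|=1$ and $\kappa(t)\in[0,k]$. Since $\rho(T+T')\ge\rho(T)\rho(T')$, the limit

$$\beta(k)=-\lim_{T\to\infty}T^{-1}\log\rho(T)$$

exists. It is the fastest decay available when both the gain and the initial state may be chosen.

## 3 Design of projection-based controllers

Assumption 2 holds in this section and $k>0$ is fixed. We first show that switching the gain can rotate the state. We then steer all initial states continuously onto a fast trajectory, and finally remove the dependence on time.

### 3.1 Rotating the state

Let $\mathcal M$ be the path-connected semigroup of all finite products

$$c\,e^{t_1A_{\kappa_1}}\cdots e^{t_\ell A_{\kappa_\ell}},\qquad c>0,\quad t_i\ge0,\quad \kappa_i\in\{0,k\}.$$

Let $\mathcal R$ consist of those having a representation with all $t_i>0$ at which the derivative with respect to $(c,t_1,\dots,t_\ell)$ has rank $n^2$. The set $\mathcal R$ is open, and it is preserved by multiplication with $\mathcal M$ on either side.

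**Lemma 1.** $I\in\mathcal R$.

The proof follows the idea behind the flag type of a semigroup [13]. Its last step adapts a root-radius argument from [14].

*Proof.* *Step 1: $\mathcal R$ is nonempty.* In a suitable orthonormal basis,

$$BB^\top=\operatorname{diag}(r,0),\qquad A=\begin{pmatrix}0&-b^\top\\ b&Z\end{pmatrix},$$

with $(Z,b)$ controllable. The three nontrivial blocks of $A$ belong to different eigenvalues of $[BB^\top,\cdot\,]$. Hence each lies in the Lie algebra generated by $A_0$ and $A_k$. Brackets with the block $Z$ give all off-diagonal entries of the first row and column. These generate the traceless matrices, and $BB^\top$ supplies the trace.

For a bracket-generating family of vector fields, some composition of flows has full rank with respect to its times, at positive values of these times (Krener's theorem, see [15, Ch. 3]). Thus $\mathcal R\neq\emptyset$.

Call an eigenvalue of maximal modulus *peripheral*. Let $p$ be the largest number of peripheral eigenvalues, counted with multiplicity, of a matrix in $\mathcal R$. Scale such a matrix to spectral radius one, and perturb its real Jordan blocks so that these eigenvalues become semisimple roots of unity. Taking a power gives, in a suitable basis,

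$$\operatorname{diag}(I_p,H_2)\in\mathcal R,\qquad H_2^i\to0\quad(i\to\infty).$$

If $p=n$ we are done, so suppose $p<n$. Write $M_{11}$ for the leading $p\times p$ block of a matrix $M$ in this basis. Every $p\times p$ matrix $H_1$ with $\det H_1>0$ is a product of matrices close to $I_p$. Therefore

$$\operatorname{diag}(H_1,H_2^i)\in\mathcal R\quad\text{for all large }i.\tag{4}$$

*Step 2: some $M\in\mathcal R$ has singular $M_{11}$.* By Kronecker's theorem, the closure $\overline{\mathcal M}$ contains the group $\mathbb T$ of independent rotations of the $N$ modal planes. In particular it contains $e^{-tA}$. By Trotter's formula it contains $e^{-tBB^\top}$, and then $\exp(-t\sum b_ib_i^\top)$ for any $b_i\in\mathbb TB$. Letting $t\to\infty$, it contains the orthogonal projector $\Pi$ onto $U^\perp$, for any subspace $U$ spanned by vectors of $\mathbb TB$.

We choose such a $U$ of dimension $n-p$, and $R\in\mathbb T$, with $RU=U$ and $\det R|_U=-1$.

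- If $n-p=1$, take $U=\mathbb RB$ and $R=-I$.
- Otherwise let $R$ be the half-turn of the first modal plane. The vectors of $\mathbb TB$ with zero second coordinate span a hyperplane. Extend $B,RB$ to $n-p$ independent such vectors, and let $U$ be their span. Then $R$ acts on $U$ as a reflection.

Since $\det R=1$, also $\det R|_{U^\perp}=-1$. As $\mathcal R$ is open and $\Pi$ has rank $p$, there are $M',M''\in\mathcal R$ with $\det(M'\Pi M'')_{11}\ne0$. Replacing $\Pi$ by $R\Pi$ reverses the sign of this determinant. Hence $X\mapsto\det(M'XM'')_{11}$ takes both signs on the connected set $\mathcal M$, and so it vanishes somewhere. After a small perturbation we have $M\in\mathcal R$ with $\operatorname{rank}M_{11}=p-1$.

*Step 3: contradiction.* Choose $H_1$ with $\det H_1>0$ such that $E=H_1M_{11}$ is nilpotent. It has rank $p-1$, and hence a cyclic vector $e$. By (4), the matrices

$$M_i(\theta)=\operatorname{diag}(H_1,H_2^i)\big(M+\operatorname{diag}(H_1^{-1}e\theta^\top,0)\big)$$

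lie in $\mathcal R$ for large $i$ and all $\theta$ in a small closed ball about $0\in\mathbb R^p$. As $i\to\infty$, their spectral radii converge uniformly to that of $E+e\theta^\top$, which vanishes only at $\theta=0$. Fix $i$ so large that the minimum over the ball is attained only in its interior. This minimum is positive, since the matrices are invertible.

Take a minimizer $\theta_*$ with the largest number $p'\le p$ of peripheral eigenvalues, and let $P_*$ be the real monic polynomial with these roots. The characteristic polynomial $P_\theta$ of $M_i(\theta)$ is affine in $\theta$. Consider the affine map $\theta\mapsto P_\theta\bmod P_*$ from $\mathbb R^p$ to $\mathbb R^{p'}$, which vanishes at $\theta_*$.

If this map is onto, shrink the roots of $P_*$ slightly. The corresponding map still has a zero near $\theta_*$. There the spectral radius is smaller, a contradiction.

If it is not onto, it vanishes on a line through $\theta_*$. Along this line the largest root modulus of $P_\theta/P_*$ is below the minimum at $\theta_*$, and above it at the boundary of the ball. At an intermediate point we obtain a minimizer with more peripheral eigenvalues, again a contradiction. ∎

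### 3.2 A continuous family of fast gains

**Lemma 2.** Let $0<\alpha<\beta(k)$. There are $k_1\in(0,k)$, $T>0$ and a continuous map $\vartheta\mapsto\kappa_\vartheta$ from the unit sphere to $L^1([0,T];[k_1,k])$ such that the solution of (3) with gain $\kappa_\vartheta$ and $x(0)=\vartheta$ satisfies $\|x(T)\|<e^{-\alpha T}$.

*Proof.* It suffices to find gains in $[0,k]$. By compactness, they can then be replaced by $\max(\kappa_\vartheta,k_1)$ for a small $k_1$.

By Lemma 1 and the implicit function theorem, each matrix near $I$ has a representation whose parameters depend continuously on it. Apply this to $e^{X/i}$ for a fixed large $i$, and repeat the gain $i$ times. For every skew-symmetric $X$ with $\|X\|\le\pi$ we obtain a gain whose transition matrix is $c(X)e^X$. This gain is continuous in $X$ and lasts at most a fixed time $T_0$. Here $0<c(X)\le1$, because $\|x\|$ never increases. We call this *executing* $e^X$.

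Choose a large $T_1$ and a solution $\bar x$ of (3), with gain $\bar\kappa$, such that $v=\bar x(0)$ is a unit vector and

$$\|\bar x(T_1)\|<e^{-\alpha T},\qquad T=T_1+2T_0.$$

Let $Q(t)$ be a continuous path of orthogonal matrices with $Q(0)=I$ and $Q(t)v=\bar x(t)/\|\bar x(t)\|$.

Write $\vartheta=v\cos\phi+v'\sin\phi$, with $\phi\in[0,\pi]$ and a unit vector $v'\perp v$. With $X=v'v^\top-vv'^\top$ we have $\vartheta=e^{\phi X}v$. Put

$$a=\min(\phi,\,2\pi-2\phi),\qquad b=\min(3\phi,\,\pi,\,3\pi-3\phi).$$

Let $t_*$ equal $T_1$ for $\phi\le\pi/3$, equal $0$ for $\phi\ge2\pi/3$, and be affine in between. The gain $\kappa_\vartheta$ consists of four stages, followed by zero gain up to time $T$:

1. Execute $e^{-aX}$.
2. Apply $\bar\kappa|_{[0,t_*]}$.
3. Execute $Q(t_*)e^{bX}Q(t_*)^\top$.
4. Apply $\bar\kappa|_{[t_*,T_1]}$.

This is continuous in $\vartheta$, also at $\pm v$, where $a=b=0$.

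For $\phi\le2\pi/3$, stage 1 takes the state to a multiple of $v$. If $\phi\le\pi/3$, it then follows all of $\bar x$ in stage 2. If $\pi/3\le\phi\le2\pi/3$, stage 3 merely reverses its direction, so it again follows all of $\bar x$ up to a scalar. For $\phi\ge2\pi/3$ we have $t_*=0$ and $\phi-a+b=\pi$, so stage 4 starts from a multiple of $-v$. In every case $\|x(T)\|\le\|\bar x(T_1)\|$. ∎

### 3.3 Dissipation as a clock

We now sample the direction of the state whenever a Lyapunov function has dropped by a fixed factor. This is reminiscent of the zooming in [16], but here it is done by a Lipschitz differential equation.

**Lemma 3.** Let $0<\alpha<\beta(k)$. There are $k_1\in(0,k)$, $\gamma>0$ and globally Lipschitz maps $\varphi,\psi$ with the following properties. We have $\psi(0)=0$, and $\varphi(x,w)\in J(Cx)$ for the sector $[k_1,k]$. All solutions of

$$\dot x=Ax-B\varphi(x,w),\qquad \dot w=-\gamma w+\psi(x),\qquad w\in\mathbb R^n,\tag{5}$$

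satisfy $\|(x,w)(t)\|\le ce^{-\alpha t}\|(x,w)(0)\|$ for a fixed $c$.

*Proof.* *Step 1: the clock.* Take $k_1$ from Lemma 2. By observability, $A_{k_1}$ is Hurwitz. Hence some positive definite quadratic form has derivative at most $-\|x\|^2+cy^2$ along (3), for all gains in $[k_1,k]$. The derivative of $\|x\|^2$ is at most $-2k_1y^2$. Adding a multiple of $\|x\|^2$ therefore gives a strict common quadratic Lyapunov function.

In the rest of this proof, $\|\cdot\|$ denotes its square root. With $\tau(x)=-\log\|x\|$, there are $\lambda,\Lambda>0$ such that

$$\lambda\le\dot\tau\le\Lambda,\qquad \|\dot x\|\le\Lambda\|x\|.$$

Iterating the gains of Lemma 2 absorbs the change of norm. So that lemma holds in the new norm with a larger $T$, and in particular $\alpha\le\Lambda$. By mollification and a partition of unity we may take $\kappa_\vartheta(t)$ smooth in $(t,\vartheta)$.

Put $L=\alpha T$. The trajectory from $\vartheta$ reaches the level $\tau=L$ before time $T$. Let $K_0(\tau,\vartheta)$ be its gain at level $\tau\in[0,L]$, which is a smooth function. With $\tau$ as independent variable, the direction of $x$ and the time obey smooth differential equations. By compactness there is $\delta_0\in(0,1)$ such that:

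> (∗) If a solution starts at a unit vector within $\delta_0$ of $\vartheta$, uses the gain $K_0(\tau,\vartheta)$ while $\tau\le L-\delta_0$, and uses any gain in $[k_1,k]$ afterwards, then it reaches $\tau=L$ before time $T$.

*Step 2: the feedback.* Choose $\delta\in(0,\delta_0]$ with $\delta/\lambda<L/\Lambda$ and $e^{\Lambda\delta/\lambda}-1\le\delta_0/4$. Then choose $\gamma\ge\Lambda+1$ so large that

$$e^{L-\gamma L/\Lambda}\le\tfrac14\delta_0\nu_0,\qquad\text{where }\nu_0=\frac{\delta}{2\Lambda}e^{-\gamma\delta/\lambda}.$$

Put $\epsilon_0=\frac12\nu_0e^{-\gamma L/\lambda}$. Let $\chi$ be $L$-periodic, zero on $[0,L-\delta]$, and a tent of height one on $[L-\delta,L]$. Restrict $K_0$ to $\tau\in[0,L-\delta]$, and extend it to a Lipschitz map $K:(\mathbb R/L\mathbb Z)\times\mathbb R^n\to[k_1,k]$. Define

$$\psi(x)=\chi(\tau(x))\,x,\qquad \varphi(x,w)=K\Big(\tau(x),\frac{w}{\max(\|w\|,\epsilon_0\|x\|)}\Big)Cx,$$

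with value zero at $x=0$. The factors multiplying $x$ and $Cx$ are bounded and have local Lipschitz constants $O(1/\|x\|)$. Thus both maps are globally Lipschitz.

*Step 3: the rate.* While $\|w\|>\|x\|$, the norm of $w$ decays at rate at least $\gamma-1\ge\Lambda\ge\alpha$. This gives the required estimate during that phase, and it shows that $\{\|w\|\le\|x\|\}$ is forward invariant.

Within that set, let $t_0<t_1$ be consecutive times with $\tau\in L\mathbb Z$. Then $L/\Lambda\le t_1-t_0\le L/\lambda$, and

$$w(t_1)=e^{-\gamma(t_1-t_0)}w(t_0)+\int_{t_0}^{t_1}e^{-\gamma(t_1-t)}\chi\,x(t)\,dt.$$

Where $\chi\ne0$ we have $t_1-t\le\delta/\lambda$, so $\|x(t)-x(t_1)\|\le\frac14\delta_0\|x(t_1)\|$. Also $\nu:=\int_{t_0}^{t_1} e^{-\gamma(t_1-t)}\chi\,dt\ge\nu_0$. The first term has norm at most $e^{L-\gamma L/\Lambda}\|x(t_1)\|$. Consequently

$$\|w(t_1)-\nu x(t_1)\|\le\tfrac12\delta_0\nu\|x(t_1)\|.$$

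Thus $\vartheta=w(t_1)/\|w(t_1)\|$ is within $\delta_0$ of the direction of $x(t_1)$, and $\|w(t_1)\|\ge\frac12\nu_0\|x(t_1)\|$.

Until $\tau$ has grown by a further $L-\delta$, we have $\dot w=-\gamma w$. So $w$ keeps its direction and $\|w\|\ge\epsilon_0\|x\|$. The gain is therefore $K_0(\tau\bmod L,\vartheta)$, and (∗) applies after rescaling. After a delay of at most $2L/\lambda$, every further decrease of $\|x\|$ by the factor $e^{-\alpha T}$ thus takes less than time $T$. ∎

The unprojected controller has $z_2=(\hat x,w)$ and is given by

$$\begin{aligned}\dot z_1&=-\mu\,(z_1-\varphi(\hat x,w)),\\ \dot{\hat x}&=A\hat x-Bz_1+H(y-C\hat x),\\ \dot w&=-\gamma w+\psi(\hat x).\end{aligned}\tag{6}$$

It is globally Lipschitz and has order $2n+1$. If $A-HC$ is Hurwitz, its $z_2$-dynamics are a cascade of ISS systems, so the PBC is admissible.

## 4 Main results

### 4.1 The optimal rate

**Theorem 1.** Under Assumptions 1 and 2, $\alpha_{\rm all}(k)=\beta(k)$ for every $k>0$. Every rate $\alpha<\beta(k)$ is attained by a PBC of the form (6) with a suitable sector $[k_1,k]$, $k_1>0$. For a linear plant, its exponential estimate is global.

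*Proof.* Suppose that a PBC has rate $\alpha$. Fix $\xi_0\in\mathcal S$ with unit plant component, and fix $T$. A solution from $\epsilon\xi_0$ has size $O(\epsilon)$. So $x/\epsilon$ solves (3) on $[0,T]$ up to an error that vanishes as $\epsilon\to0$. Hence $\rho(T)\le c\|\xi_0\|e^{-\alpha T}$, and $\alpha\le\beta(k)$.

Conversely, let $\alpha<\alpha_2<\alpha_1<\beta(k)$, and apply Lemma 3 with $\alpha_1$. Let $\Phi_t$ be the flow of (5), and define

$$W(x,w)=\sup_{t\ge0}e^{\alpha_2t}\|\Phi_t(x,w)\|.$$

The supremum is attained on a fixed bounded time interval. So $W$ is globally Lipschitz and equivalent to the norm. It also satisfies $W\circ\Phi_t\le e^{-\alpha_2t}W$.

Put $e=\hat x-x$ and $\varepsilon=z_1-\varphi(x,w)$. Choose $H$ and a norm $\|\cdot\|_o$ in which $A-HC$ contracts at rate $\alpha_1$. Since $\varphi(x,w)\in J(y)$, (2) gives $\eta\varepsilon\le0$. In other words, the projection never increases the tracking error. Near the origin we therefore have, almost everywhere and with $c$ independent of $\mu$,

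$$\begin{aligned}\dot W&\le-\alpha_2W+c(|\varepsilon|+\|e\|_o)+o(\|x\|),\\ \tfrac{d}{dt}|\varepsilon|&\le-\mu|\varepsilon|+c\mu\|e\|_o+c(W+|\varepsilon|+\|e\|_o),\\ \tfrac{d}{dt}\|e\|_o&\le-\alpha_1\|e\|_o+o(\|x\|).\end{aligned}$$

The function $V=W+\mu^{-1/2}|\varepsilon|+\mu\|e\|_o$ is equivalent to $\|\xi\|$. For large $\mu$, these inequalities give

$$\dot V\le-(\alpha_2-c\mu^{-1/2})V+o(\|x\|).$$

Fix $\mu$ so large that also $\alpha_2-c\mu^{-1/2}>\alpha$. Then $\dot V\le-\alpha V$ near the origin. For a linear plant the remainders vanish and the estimate holds everywhere. ∎

### 4.2 A limitation for linear and smooth dynamics

Assumptions 1 and 2 are not needed in this subsection, and $k_1<k_2$ are arbitrary.

Let $s\in\mathbb C$ have $\omega=\operatorname{Im}s>0$, and put $T=\pi/\omega$. Then $e^{sT}$ is real and negative. An *$s$-mode* is a real solution of (3), with $\kappa(t)\in[k_1,k_2]$, such that $x(T)=e^{sT}x(0)$. For odd $l$, its harmonics are

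$$x_l=\frac1T\int_0^Te^{-s_lt}x(t)\,dt,\qquad s_l=\operatorname{Re}s+jl\omega.$$

The harmonics $u_l$ and $y_l$ are defined in the same way. Integration by parts gives $(s_lI-A)x_l=Bu_l$.

Let $C_0$ be the row vector that selects the first coordinate of the controller canonical form. With $\zeta_l=C_0x_l$ we then have

$$x_l=\operatorname{adj}(s_lI-A)B\,\zeta_l,\qquad u_l=d_G(s_l)\zeta_l,\qquad y_l=n_G(s_l)\zeta_l.$$

**Definition 4.1.** A bounded open set $D$ with $\overline D\subset\{\operatorname{Im}s>0\}$ is *isolating* if there is no nonzero $s$-mode with $s\in\partial D$, and none with $s\in\overline D$ and $x_1=0$.

There is a simple sufficient test. Put

$$\Gamma=\operatorname{Re}\big[(d_G+k_1n_G)\overline{(d_G+k_2n_G)}\big].$$

Since $(u+k_1y)(u+k_2y)\le0$, Parseval's identity gives $\sum_{l=1,3,\dots}\Gamma(s_l)|\zeta_l|^2\le0$. Hence $D$ is isolating if

$$\Gamma(s)>0\quad(s\in\partial D),\qquad \Gamma(s_l)>0\quad(s\in\overline D,\ l=3,5,\dots).\tag{7}$$

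An isolating set is also isolating for every smaller sector. The number of eigenvalues of $A_\kappa$ in it is constant for $\kappa\in[k_1,k_2]$, since none can cross its boundary.

We need the following standard estimate for generalized play operators (cf. [17]).

**Lemma 4.** Let $z,\tilde z$ be absolutely continuous scalar functions on $[0,t]$. Suppose that $\dot z=f+\eta$, $z\in J$ and $\eta(\zeta-z)\ge0$ for all $\zeta\in J$, where $f$ is integrable and $J$ is a time-dependent compact interval. Suppose the same for $\tilde z,\tilde f,\tilde\eta,\tilde J$. With $d_H$ the Hausdorff distance,

$$|z(t)-\tilde z(t)|\le2\epsilon,\qquad \epsilon=|z(0)-\tilde z(0)|+\int_0^t|f-\tilde f|+\sup_{[0,t]}d_H(J,\tilde J).$$

*Proof.* Let $\ell$ be the integral of $\eta-\tilde\eta$ from time $0$. Where $\ell>\epsilon$, we have $z-\tilde z>d_H(J,\tilde J)$. Then $J$ contains a point below $z$, and $\tilde J$ contains a point above $\tilde z$. Thus $\eta\le0\le\tilde\eta$ and $\dot\ell\le0$. It follows that $\ell\le\epsilon$, and by symmetry $|\ell|\le\epsilon$. This gives the bound. ∎

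Together with Gronwall's inequality, Lemma 4 shows that solutions of (2) with Lipschitz data are unique. They depend continuously on the initial state, on the sector, and on uniformly small perturbations of the right-hand sides.

**Theorem 2.** Let $D$ be isolating and contain exactly one eigenvalue of $A_{k_1}$, counted with multiplicity. If a PBC with sector $[k_1,k_2]$ is homogeneous to first order and has rate $\alpha$, then

$$\alpha\le\sigma_D:=\max_{s\in\overline D}(-\operatorname{Re}s).$$

*Proof.* Suppose $\alpha>\sigma_D$. Call (2), with the linearized plant and with $f_c^0$, the *first-order loop*. By Lemma 4, its solutions are limits of rescaled small solutions of the true loop, so it has rate $\alpha$ globally. Real multiples of its solutions are solutions. It follows that

$$\text{no nonzero solution of the first-order loop has }\xi(T)=e^{sT}\xi(0)\text{ with }s\in\overline D.\tag{8}$$

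Indeed, such a solution could be continued with $\|\xi(iT)\|\ge e^{-\sigma_DiT}\|\xi(0)\|$ for all $i\in\mathbb N$.

For $\theta\in[0,1]$, modify the first-order loop by using the sector $[k_1,k_1+\theta(k_2-k_1)]$ and the equation $\dot z_2=f_2^0(\theta z_1,z_2,\theta y)$. At $\theta=0$ we simply have $z_1=k_1y$. Given any $\xi_0\in\mathbb R^{n+m}$, clip its $z_1$-component to this sector, and let $\xi^\theta$ be the solution from the resulting point. With $T=\pi/\operatorname{Im}s$, define

$$\Psi_\theta(\xi_0,s)=\Big(\xi_0-e^{-sT}\xi^\theta(T),\ \ \frac1T\int_0^Te^{-st}C_0x^\theta(t)\,dt-1\Big).$$

This is a continuous homotopy of maps $\mathbb R^{n+m}\times\overline D\to\mathbb R^{n+m}\times\mathbb C$. At a zero, $\xi_0$ satisfies the sector constraint and $x^\theta$ is an $s$-mode with $\zeta_1=1$. Thus $s\notin\partial D$.

The zeros are bounded uniformly in $\theta$. Otherwise, normalizing and passing to a limit gives $\theta$, $s\in\overline D$ and a unit vector $\xi_0$ with $\xi^\theta(T)=e^{sT}\xi_0$ and $\zeta_1=0$. Since $D$ is isolating, $x^\theta\equiv0$, and then $z_1\equiv0$. But such a solution also solves the first-order loop, contrary to (8). Hence the Brouwer degree of $\Psi_\theta$ on a large ball times $D$ does not depend on $\theta$.

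We compute it at $\theta=0$. The $z_2$-component of $\Psi_0$ depends only on $z_2(0)$ and $s$, and it is odd in $z_2(0)$. By (8) it vanishes only at $z_2(0)=0$. We may therefore freeze $s$ in this component by a homotopy. It then contributes an odd factor to the degree, by Borsuk's theorem that an odd map has odd degree on a ball about the origin [18]. The $z_1$-component is $z_1(0)$ minus a function of $(x_0,s)$, and contributes a factor $\pm1$.

For the remaining components, $x^0(t)=e^{A_{k_1}t}x_0$. No $s_l$ with $s\in\overline D$ and $|l|\ge3$ is an eigenvalue of $A_{k_1}$, since this would give a nonzero $s$-mode with $x_1=0$. Let $s^*$ be the eigenvalue in $D$, and let $v$ be its eigenvector with $C_0v=1$. Write $x_0=2\operatorname{Re}(av)+x_0'$, with $a\in\mathbb C$ and $x_0'$ in the complementary invariant subspace. The plant component of $\Psi_0$ becomes

$$\big(a(1-e^{(s^*-s)T}),\ (I-e^{-sT}e^{A_{k_1}T})x_0'\big).$$

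The only zero of the remaining components is therefore $s=s^*$, $x_0'=0$, $a=1$. There the first entry above has differential $T\,ds$. The second entry is invertible in $x_0'$. The last component of $\Psi_0$ has differential $da$ when $s$ and $x_0'$ are fixed. So the Jacobian is block triangular and invertible.

The total degree is odd. Hence $\Psi_1$ has a zero, which contradicts (8). ∎

### 4.3 The slowest and the fastest pole

Let $\sigma_-(k)$ and $\sigma_+(k)$ be the smallest and largest values of $-\operatorname{Re}s$ over the eigenvalues $s$ of $A_k$. The static gain $k$ converges at the rate $\sigma_-(k)$.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(a) As $k\to0$,

$$\begin{aligned}\alpha_{\rm hom}(k)&=\sigma_-(k)+O(k^3)=\tfrac12k\min_ir_i+O(k^3),\\ \alpha_{\rm all}(k)&=\sigma_+(k)+O(k^3)=\tfrac12k\max_ir_i+O(k^3).\end{aligned}$$

(b) If $kG(\sqrt3\max_i\omega_i)\ge1$, then $\alpha_{\rm all}(k)=\sigma_+(k)$. This is the largest real solution of $kG(\sigma)=1$, and it equals $kr+O(1/k)$ as $k\to\infty$.

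*Proof.* Taking $f_c=0$, $m=1$ and $k_1$ close to $k$ gives $\alpha_{\rm hom}\ge\sigma_-$. Constant gain gives $\beta\ge\sigma_+$.

The eigenvalue of $A_k$ near $j\omega_i$ is analytic in $k$ and equals $j\omega_i-\frac12kr_i+O(k^2)$. Its real part is odd in $k$, because $G$ is odd. This gives the expansions of $\sigma_\pm$. It remains to prove the upper bounds, for which we use

$$\operatorname{Re}G(\sigma+j\omega)=\sum_{h=1}^N\sum_\pm\frac{r_h}{2}\,\frac{\sigma}{\sigma^2+(\omega\pm\omega_h)^2}.\tag{9}$$

*The bound on $\alpha_{\rm hom}$.* Fix $i$. By rational independence there is $\Delta\in(0,\omega_i)$ with the following property. If $|\omega-\omega_i|\le\Delta$, then $|l\omega\pm\omega_h|\ge\Delta$ for all odd $l\ge1$ and all $h$, except for the single expression $\omega-\omega_i$. Take

$$D=\{s:|\operatorname{Re}s|<\bar\sigma,\ |\operatorname{Im}s-\omega_i|<\Delta\}.$$

This set contains exactly one eigenvalue of $A$. For the sector $[0,k]$ we have $\Gamma=|d_G|^2(1+k\operatorname{Re}G)$. By (9), condition (7) holds whenever

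$$k\Big(\frac{r_i}{2\bar\sigma}+\frac{r\bar\sigma}{\Delta^2}\Big)<1.\tag{10}$$

Theorem 2 then applies to every sector contained in $[0,k]$. If $2k^2rr_i<\Delta^2$, it yields

$$\alpha_{\rm hom}(k)\le\frac{kr_i}{1+\sqrt{1-2k^2rr_i/\Delta^2}}=\tfrac12kr_i+O(k^3).$$

*The bound on $\alpha_{\rm all}=\beta$.* Let $\sigma>0$, and let $x$ solve (3) on $[0,T]$. The function $e^{-\sigma t}x(T-t)$ solves a loop with the stable transfer function $G(s+\sigma)$ and a positive feedback gain in $[0,k]$. By the circle criterion [19], this loop is uniformly stable if $k\operatorname{Re}G(\sigma+j\omega)<1$ for all $\omega$. In that case $\|x(0)\|\le ce^{\sigma T}\|x(T)\|$, so $\beta\le\sigma$.

Let $2\Delta$ now be the least distance between two poles of $G$. By (9), the circle condition follows from (10) with $\bar\sigma=\sigma$ and with $r_i$ replaced by $\max_hr_h$. This proves (a).

For (b), put $a=\sigma^2+\omega_h^2$. If $\sigma\ge\sqrt3\,\omega_h$, then $a\ge4\omega_h^2$, and at $s=\sigma+j\omega$ we have

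$$\operatorname{Re}\frac{s}{s^2+\omega_h^2}=\frac{\sigma(a+\omega^2)}{(a+\omega^2)^2-4\omega^2\omega_h^2}\le\frac\sigma a.$$

Thus $\operatorname{Re}G(\sigma+j\omega)\le G(\sigma)$ for $\sigma\ge\sqrt3\max_h\omega_h$. On this half-line $G$ decreases strictly to zero, so it contains exactly one solution $\sigma^*$ of $kG(\sigma)=1$. The circle condition holds for every $\sigma>\sigma^*$. Since $G$ is odd, $-\sigma^*$ is an eigenvalue of $A_k$. Hence $\sigma^*\le\sigma_+\le\beta\le\sigma^*$. The expansion follows from $G(\sigma)=r/\sigma+O(\sigma^{-3})$. ∎

**Remark 1.** For fixed $k$, the gap between the two classes does not depend on exact losslessness or nonresonance. The strict inequalities in (7) and in the proof of Theorem 1 survive sufficiently small perturbations of $A$ and $B$.

**Remark 2.** The controller (6) commutes with scaling by $e^L$, but in general not with all scalings. This is how it escapes Theorem 2. The constant $c$ in its exponential estimate may be large and its gain $k_1$ small. We make no claim about short transients.

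## 5 Examples

### 5.1 Two-mass system

Consider a unit mass on a unit spring, with force input $u$ and velocity output $y$. Attach to it a mass $\epsilon^2/16$ by a spring of stiffness $\epsilon^2$. With states $y,q\in\mathbb R$ and $p\in\mathbb C$, a minimal realization is

$$\dot y=-q-\epsilon\operatorname{Re}p+u,\qquad \dot q=y,\qquad \dot p=4jp+\epsilon y.$$

It is passive with storage function $\frac12(y^2+q^2+|p|^2)$, and

$$1/G(s)=s+\frac1s+\frac{\epsilon^2s}{s^2+16}.$$

Here the limitation holds for all gain bounds at once.

**Proposition 1.** If $0<\epsilon\le\frac12$, then $\alpha_{\rm hom}(k)\le\epsilon^2$ for every $k>0$.

*Proof.* Let $D$ be the disc with centre $4j$ and radius $\epsilon^2$. We show that it is isolating for every sector $[0,k]$.

Take an $s$-mode with $s\in\partial D$, or with $s\in\overline D$ and $x_1=0$. Extend it by $x(t+T)=e^{sT}x(t)$. Let $\|f\|_s$ be the $L^2$-norm of $e^{-t\operatorname{Re}s}f(t)$ over an interval of length $T$.

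We have $s_lq_l=y_l$ and $(s_l-4j)p_l=\epsilon y_l$. Moreover $|s_l-4j|\ge\epsilon^2$ whenever $p_l\ne0$. By Parseval's identity,

$$\|q\|_s\le\|y\|_s/\omega,\qquad \epsilon\|p\|_s\le\|y\|_s.$$

Since $e^{sT}<0$, the output has a zero $t_0$. Since $uy\le0$, we have $\frac d{dt}|y|\le|q|+\epsilon|p|$. Integrating from $t_0$ and using the Cauchy–Schwarz inequality gives

$$e^{-t\operatorname{Re}s}|y(t)|\le e^{T/4}\sqrt{t-t_0}\,(1+1/\omega)\|y\|_s,\qquad t\in[t_0,t_0+T].$$

As $\omega\ge3.75$, it follows that

$$\|y\|_s\le\frac T{\sqrt2}\,e^{T/4}(1+1/\omega)\|y\|_s\le0.93\,\|y\|_s.$$

Thus $y=u=0$, and $x=0$ by observability.

The number of eigenvalues of $A_\kappa$ in $D$ is therefore constant for $\kappa\ge0$. As $\kappa\to\infty$, the eigenvalues tend to $0$, $\pm4j$ and $-\infty$, so this number is one. Theorem 2 now applies. ∎

Take $\epsilon=0.1$. The modal frequencies satisfy $(\omega_2+\omega_1)^2/(\omega_2-\omega_1)^2=2501/901$. This is not the square of a rational number, so Assumption 2 holds. Theorem 3(b) applies for $k\ge7.1$, and we obtain

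$$\alpha_{\rm hom}(k)\le0.01\quad\text{for all }k,\qquad \alpha_{\rm all}(10)\approx9.90,\qquad \alpha_{\rm all}(k)=k+O(1/k).$$

### 5.2 TORA system

The TORA example of [1] uses the passivating feedback of [20], with coupling $0.1$ and parameters $h_0=10$, $h_1=1$. It is passive and detectable [1]. Linearizing its equations gives

$$G(s)=\frac{s(s^2+1)}{0.99s^4+2.1s^2+1}.$$

The ratio of the squared frequencies is $(7+\sqrt5)/(7-\sqrt5)$, which is irrational. So Assumption 2 holds.

For any static gain, the product of the four closed-loop poles is $1/0.99$. No static gain therefore has a rate above $1.01$. In contrast, Theorem 3(b) applies for $k\ge2.6$. It gives $\alpha_{\rm all}(5)\approx4.82$ and $\alpha_{\rm all}(k)=k/0.99+O(1/k)$. Suitable PBCs thus stabilize the nonlinear TORA system globally, with arbitrarily large local rate.

## 6 Conclusion

For detectable passive plants with a nonresonant lossless linearization of the form (1), the supremal rate of a PBC equals that of the fastest trajectory its gain range permits. Lipschitz time-invariant dynamics approach this value by using the dissipation enforced by the projection as a clock. Dynamics that are homogeneous to first order, including all linear ones, are limited by each isolated complex pole. For small gain bounds they improve on a static gain by at most $O(k^3)$, and on the two-mass system their rate stays bounded for all gains. The exact value of $\alpha_{\rm hom}(k)$ beyond small $k$, and the optimal rate for resonant plants, are not determined here.
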